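# Convex Neural Networks Beyond Low Rank: Characterizing the Optimal Approximation Ratio via Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks with weight decay can be trained to global optimality in polynomial time when the data matrix has bounded rank. For data of arbitrary rank, Ergen and Pilanci use a rank-$k$ approximation and obtain the approximation ratio $(1+\delta)^2$. Here $\delta=L\sigma_{k+1}/\beta$, where $\sigma_{k+1}$ is the first discarded singular value, $L$ is the Lipschitz constant of the loss, and $\beta$ is the regularization parameter. We determine exactly how far this guarantee can be improved. For every fixed $k\ge1$ and $\delta>0$, the approximation threshold is

$$
\sqrt{1+\frac{\delta^2}{16-2\pi}}\quad\text{if }\ \delta\le(8-\pi)\sqrt{2/\pi}\approx3.88,
\qquad\qquad
\frac\delta4+\sqrt{\frac\pi8}\quad\text{otherwise.}
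$$

A semidefinite program of polynomial size attains this ratio up to a factor $1+\epsilon$. Every smaller ratio is NP-hard, already for the Euclidean loss and $k=1$. The result extends to leaky ReLU and absolute value activations, and to any fixed number of outputs.

## 1 Introduction

Convex reformulations provide certificates of optimality for neural network training, at a cost that is exponential in the rank of the data. Data matrices seldom have small rank, but their singular values often decay quickly. It is therefore natural to treat the leading directions exactly and to accept some error from the others.

This raises a quantitative question. If the remaining directions have a given spectral norm, how much of the objective must an efficient algorithm lose? We answer it with a closed-form curve.

### 1.1 Related work

Pilanci and Ergen [1] introduced the exact convex program for two-layer ReLU networks. Our starting point is the low-rank guarantee of Ergen and Pilanci [2, Theorem 3.1], recalled in (2) below.

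The closest complexity results are due to Wang and Pilanci [3]. They prove NP-hardness of the ratio $\sqrt{84/83}$ for margin-based losses. They also obtain the ratio $\sqrt{\pi/2}$ on negatively correlated data by semidefinite rounding, and a data-dependent ratio in general. Kim and Pilanci [4] study subsampled programs on Gaussian data. Other semidefinite relaxations of ReLU training appear in [5, 6]. To our knowledge, no lower bound in terms of the spectral tail was known.

Gaussian rounding of semidefinite programs goes back to [7, 8]. Our reduction uses the encoding of Smooth Label Cover as a linear subspace, due to Guruswami, Raghavendra, Saket and Wu [9]. We follow Briët, Regev and Saket [10], who combine this encoding with a test based on random signs to settle the little Grothendieck problem. The new ingredients here are a rounding with deliberately reduced variance and a second, sparse test that enters with the opposite sign. Together they make the two bounds meet.

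### 1.2 Our contributions

- We give a convex program of polynomial size that attains the ratio in the abstract, up to $1+\epsilon$, for every nonnegative convex Lipschitz loss (Theorem 2.1).
- We prove that every smaller ratio is NP-hard, at every value of $\delta$ (Theorem 3.1).
- We show that a new program is needed. The program of [2] can lose a factor $\delta^2/4$, and training on the truncated data has worst-case ratio exactly $\sqrt{1+\delta^2}$ (Proposition 4.1).
- We extend the threshold to vector outputs (Corollary 5.1).

**Table 1.** Approximation ratios for ReLU networks.

| | small $\delta$ | $\delta=1$ | $\delta=10$ | large $\delta$ |
|---|---|---|---|---|
| Guarantee of [2] | $\approx1+2\delta$ | $4$ | $121$ | $\sim\delta^2$ |
| Training on truncated data | $\approx1+0.5\,\delta^2$ | $1.414$ | $10.05$ | $\sim\delta$ |
| **Optimal ratio** | $\approx1+0.0515\,\delta^2$ | $1.050$ | $3.127$ | $\sim\delta/4$ |

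### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Absolute values, activations and inequalities act on vectors entrywise. The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Pi$ be the orthogonal projector onto its top $k$ right singular vectors. We set
$$\hat X_k=X\Pi,\qquad \hat x_i=\Pi x_i,\qquad r_i=x_i-\hat x_i,\qquad \sigma=\sigma_{k+1}.$$
Then $\sum_i r_ir_i^T\preceq\sigma^2I$, and in particular $\|r_i\|\le\sigma$.

### 1.4 Preliminaries

Fix $\kappa<1$. The activation is $\phi(t)=t$ for $t\ge0$ and $\phi(t)=\kappa t$ for $t<0$. Equivalently,
$$\phi(t)=(1-c)\,t+c\,|t|,\qquad c=(1-\kappa)/2 .$$
Its Lipschitz constant is $R=\max\{1,|\kappa|\}$. A network $\theta=(u_j,\alpha_j)_{j=1}^m$ has output $f_\theta(X)=\sum_j\phi(Xu_j)\alpha_j$. The loss $\mathcal L(\cdot,y)$ is convex, nonnegative and $L$-Lipschitz for the Euclidean norm.

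After each neuron is rescaled optimally [2, Lemma 2.1], the weight decay penalty $\frac12\sum_j(\|u_j\|^2+\alpha_j^2)$ equals $\Omega(\theta)=\sum_j|\alpha_j|\|u_j\|$. The training problem is thus
$$p^*=\inf_\theta F(\theta),\qquad F(\theta)=\mathcal L(f_\theta(X),y)+\beta\,\Omega(\theta).\tag{1}$$
We leave the width unrestricted. This is equivalent to fixing any width $m\ge n$. Indeed, minimizing $\Omega$ over the output weights while preserving $f_\theta(X)$ is a linear program, and a basic solution uses at most $n$ neurons.

Let $\delta=L\sigma/\beta$. For fixed $k$, Theorem 3.1 of [2] gives in polynomial time a network with
$$F(\theta)\le(1+R\delta)^2\,p^*.\tag{2}$$
As in [2], we treat singular value decompositions, Gaussian sampling and the numerical solution of convex programs of polynomial size as polynomial-time operations. The hardness result is in the Turing model, with rational inputs.

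Our ratio is expressed through
$$\lambda=\frac{c\,\delta}{2}=\frac{(1-\kappa)L\sigma_{k+1}}{4\beta},\qquad \tau=\sqrt{\pi/8}.$$
We define
$$
\rho(\lambda)=\max_{0\le s\le1}\Big\{\lambda s+\sqrt{1-(1-\tau^2)s^2}\Big\}
=\begin{cases}\sqrt{1+\dfrac{\lambda^2}{1-\tau^2}}&\text{if }\lambda\le\dfrac{1-\tau^2}{\tau},\\[2mm] \lambda+\tau&\text{otherwise.}\end{cases}\tag{3}
$$
The function being maximized is concave, and the two cases correspond to a stationary point and to the endpoint $s=1$. The function $\rho$ is continuous and increasing, with $\rho(\lambda)\ge\max\{1,\lambda\}$. For ReLU we have $\lambda=\delta/4$, which gives the formula in the abstract.

## 2 A convex program for nearly low-rank data

If $\sigma=0$, the program of [1, 2] is exact, so we assume $\sigma>0$. Fix $\epsilon\in(0,1]$ and set
$$K=\lceil4\sqrt n/\epsilon\rceil,\qquad\eta=\sigma/K,\qquad\bar\rho=(1+\epsilon)\rho(\lambda).$$

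We first replace each hyperplane in the arrangement of $\hat X_k$ by a family of parallel ones:
$$\{u:\hat x_i^Tu=l\eta\},\qquad l=-K,\dots,K,\quad \hat x_i\ne0 .$$
Let $\mathcal C_1,\dots,\mathcal C_P$ be the closed regions of this arrangement that meet the unit ball. The normals span at most $k$ dimensions, so
$$P\le\big(n(2K+1)+1\big)^k\le(12\,n^{3/2}/\epsilon)^k .$$
Relative to a region $\mathcal C_j$, each sample $i$ has one of three types:

- *positive*, if $\hat x_i^Tu\ge\sigma$ on $\mathcal C_j$;
- *negative*, if $\hat x_i^Tu\le-\sigma$ on $\mathcal C_j$;
- *undecided* otherwise. In this case there is a number $b_{ij}$ with $|\hat x_i^Tu-b_{ij}|\le\eta/2$ on $\mathcal C_j$.

We next relax the triple $(u,uu^T,|Xu|)$ associated with a neuron. Let $\mathcal S_j$ be the compact convex set of triples $(w,U,h)$ that satisfy
$$w\in\mathcal C_j,\qquad U\succeq ww^T,\qquad\operatorname{tr}U\le1,\qquad h\ge|Xw|,$$
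$$
h_i\le\begin{cases}x_i^Tw& i\text{ positive},\\ -x_i^Tw& i\text{ negative},\\ \eta/2+\sqrt{b_{ij}^2+2b_{ij}\,r_i^Tw+r_i^TUr_i}& i\text{ undecided}.\end{cases}\tag{4}
$$
Put $\mathcal S_{j+P}=\mathcal S_j$, and let $\chi_j=1$ and $\chi_{j+P}=-1$ for $j\le P$. Our program is
$$
\begin{aligned}
p_{\rm sdp}=\min\ \ &\mathcal L\Big(\sum_{j=1}^{2P}\chi_j\big((1-c)Xw_j+c\,h_j\big),\,y\Big)+\bar\rho\,\beta\sum_{j=1}^{2P}t_j\\
\text{s.t. }\ &t_j\ge0,\qquad(w_j,U_j,h_j)\in t_j\,\mathcal S_j,\qquad j=1,\dots,2P.
\end{aligned}\tag{5}
$$
The expression under the root in (4) is affine in $(w,U)$. Each block is therefore described by linear inequalities, second-order cone constraints and one semidefinite constraint of order $d+1$. The minimum is attained because the sublevel sets are compact.

**Algorithm 1: Training by shrunken Gaussian rounding**

1. Solve (5) and set $N=\lceil16/\epsilon^2\rceil$.
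2. For each block with $t_j>0$, let $(w,U,h)=(w_j,U_j,h_j)/t_j$ and $\Sigma=(I-\Pi)(U-ww^T)(I-\Pi)$.
3. For this block, draw independent $g_1,\dots,g_N\sim\mathcal N(0,\Sigma)$. Create the $2N$ neurons $w\pm\tau g_l$, each with output weight $\chi_jt_j/(2N)$.
4. Reduce the resulting network to at most $n$ neurons as in Section 1.4, and return it as $\hat\theta$.

**Theorem 2.1.** *For every network $\theta$,*
$$p^*\le\mathbb E\,F(\hat\theta)\le p_{\rm sdp}\le\mathcal L(f_\theta(X),y)+\bar\rho\,\beta\,\Omega(\theta).$$
*In particular, $p^*\le p_{\rm sdp}\le(1+\epsilon)\rho(\lambda)\,p^*$. For fixed $k$, the size of (5) is polynomial in $n$, $d$ and $1/\epsilon$.*

The value $p^*$ is thus approximated deterministically, and randomness is needed only to produce the network. The size of the program does not depend on the leading singular values, which may be arbitrarily large.

**Remark 2.1.** The constant $\tau$ has a simple meaning. A centered variable of variance $s^2$ can have mean absolute value $s$, if it equals $\pm s$. It can also have mean absolute value close to $0$, if it is a rare large spike. Second moments do not distinguish these cases. The Gaussian $\mathcal N(0,\tau^2s^2)$ has mean absolute value $s/2$, halfway between them.

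**Remark 2.2.** Theorem 2.1 also covers regularized bias terms and convolutional networks with global average pooling. Both reduce to (1) with a modified data matrix and loss [2, Sections 2.1 and 4.1].

## 3 Optimality of the approximation ratio

We now show that no polynomial-time method improves on (3), whether or not it is based on convex optimization.

**Theorem 3.1.** *Fix $\kappa<1$ and $\delta>0$, let $\lambda=(1-\kappa)\delta/4$, and let $1\le\rho'<\rho(\lambda)$. There are constants $p_1,p_2>0$ with $p_2>\rho'p_1$ such that it is NP-hard to distinguish $p^*\le p_1$ from $p^*\ge p_2$. This holds for rational instances with*
$$\mathcal L(z,y)=\|z-y\|,\qquad\beta=1,\qquad\sigma_2(X)\le\delta .$$

Since $\sigma_{k+1}\le\sigma_2$ for $k\ge1$, the two theorems give our main conclusion.

**Corollary 3.1.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and fix $k\ge1$ and $\delta>0$. On instances with $L\sigma_{k+1}/\beta\le\delta$, the infimum of the ratios within which $p^*$ can be approximated in polynomial time is exactly $\rho\big((1-\kappa)\delta/4\big)$.*

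The hard data contain both cases of Remark 2.1. If a hidden labeling exists, it yields neurons whose preactivations have constant magnitude on one group of samples and are almost always zero on a second group. If no good labeling exists, every neuron has nearly Gaussian preactivations on both groups. Fitting the first group then creates unwanted output on the second. Two further samples supply the leading singular direction.

**Remark 3.1.** The threshold depends on the activation through its change of slope $1-\kappa$, whereas (2) depends on its Lipschitz constant. In particular, the threshold tends to one as the activation becomes linear.

## 4 Programs based on rank-$k$ arrangements

For ReLU, the program behind (2) is
$$\min\ \mathcal L\Big(\sum_iD_iX(w_i-w_i'),y\Big)+\beta\sum_i\big(\|w_i\|+\|w_i'\|\big)\quad\text{s.t.}\quad(2D_i-I)\hat X_k\,[\,w_i\ \ w_i'\,]\ge0.\tag{6}$$
Here the diagonal matrices $D_i$ are the activation patterns of $\hat X_k$. The nonzero vectors $w_i$ and $w_i'$ become neurons with output weights $1$ and $-1$, respectively. A simpler alternative is to solve (1) exactly with $\hat X_k$ in place of $X$. Neither method reaches the threshold.

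**Proposition 4.1.**

*(a) For ReLU, $k=1$ and every $\delta\ge2$, there is an instance on which a minimizer of (6) yields a network with $F(\theta)\ge\delta^2p^*/4>0$.*

*(b) Every optimal network for the data $\hat X_k$ satisfies $F(\theta)\le\sqrt{1+R^2\delta^2}\;p^*$ on the data $X$. For ReLU, this bound is sharp for every $\delta$, already at $k=1$.*

Thus the quadratic growth in (2) cannot be removed by a better analysis of arbitrary minimizers of (6).

## 5 Vector output networks

With $C$ outputs, the weights $\alpha_j$ lie in $\mathbb R^C$ and weight decay gives $\Omega(\theta)=\sum_j\|\alpha_j\|\|u_j\|$. We measure the Lipschitz constant of the loss in the Frobenius norm.

**Corollary 5.1.** *Corollary 3.1 holds with the same threshold for every fixed number of outputs.*

## 6 Conclusion

We determined the best polynomial-time approximation ratio for training two-layer networks as a function of the spectral tail of the data. For ReLU, the relative error is asymptotic to $\delta^2/(32-4\pi)$ for small tails, and the ratio is $\delta/4+\sqrt{\pi/8}$ for large ones. Our results leave open the corresponding curves for the squared loss, which is not Lipschitz, and for a number of outputs that grows with the input.

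# Appendix

## A Proof of Theorem 2.1

We begin with a scalar inequality.

**Lemma A.1.** *Let $g\sim\mathcal N(0,1)$, $a\in\mathbb R$ and $s\ge0$. Then*
$$\sqrt{a^2+s^2}-\frac s2\ \le\ \mathbb E|a+\tau sg|\ \le\ |a|+\frac s2 .$$

*Proof.* Since $\mathbb E|\tau g|=\tau\sqrt{2/\pi}=1/2$, the upper bound is the triangle inequality.

For the lower bound, we may assume $s=1$ and $a\ge0$. The function $G(a)=\mathbb E|a+\tau g|$ has $G(0)=1/2$ and $G'(a)=\mathbb P(|g|\le a/\tau)$. Hence $G'(a)^2$ is the standard Gaussian measure of the square $[-a/\tau,a/\tau]^2$. Comparing with the inscribed disc and using $2\tau^2<1$, we get
$$G'(a)^2\ge1-e^{-a^2/(2\tau^2)}\ge1-e^{-a^2}\ge\frac{a^2}{1+a^2}.$$
Taking square roots and integrating gives $G(a)-\frac12\ge\sqrt{1+a^2}-1$. ∎

**The relaxation.** Let $u\in\mathcal C_j$ with $\|u\|\le1$, so that $|r_i^Tu|\le\sigma$. Then $x_i^Tu\ge0$ for positive samples and $x_i^Tu\le0$ for negative samples. For undecided samples, $|x_i^Tu|\le\eta/2+|b_{ij}+r_i^Tu|$. Therefore $(u,uu^T,|Xu|)\in\mathcal S_j$.

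Given a network $\theta$, discard its zero neurons and normalize the others to unit length. Assign each neuron to a block whose region contains it and whose sign $\chi_j$ is that of its output weight. In each block, add up the terms $|\alpha|\,(u,uu^T,|Xu|)$, and let $t_j$ be the sum of the weights $|\alpha|$. By convexity of $\mathcal S_j$, this point is feasible for (5). Its output is $f_\theta(X)$ and $\sum_jt_j=\Omega(\theta)$. This proves the last inequality of the theorem.

**Rounding one block.** Fix $(w,U,h)\in\mathcal S_j$, and let $\Sigma$ be as in Algorithm 1. Put
$$a_i=x_i^Tw,\qquad s^2=\operatorname{tr}\Sigma,\qquad s_i^2=x_i^T\Sigma x_i=r_i^T\Sigma r_i=r_i^T(U-ww^T)r_i .$$
Then
$$s^2\le1-\|w\|^2,\qquad\sum_is_i^2\le\sigma^2s^2.\tag{7}$$
For an undecided sample, the expression under the root in (4) equals $(b_{ij}+r_i^Tw)^2+s_i^2$. Moreover, $b_{ij}+r_i^Tw$ differs from $a_i$ by at most $\eta/2$. For the other samples, $h_i=|a_i|$. In all cases,
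$$|a_i|\le h_i\le\sqrt{a_i^2+s_i^2}+\eta .\tag{8}$$

Let $\hat h$ be the average of the $2N$ vectors $|X(w\pm\tau g_l)|$. Then $\mathbb E\hat h_i=\mathbb E|a_i+\tau s_ig|$, so Lemma A.1 and (8) give
$$|h_i-\mathbb E\hat h_i|\le s_i/2+\eta.$$
The map $t\mapsto(|a_i+t|+|a_i-t|)/2$ is 1-Lipschitz, so $\operatorname{Var}\hat h_i\le\tau^2s_i^2/N$. Combining these bounds with (7),
$$\mathbb E\|\hat h-h\|\le\frac{\sigma s}2+\eta\sqrt n+\frac{\tau\sigma s}{\sqrt N}\le\frac\sigma2\,(s+\epsilon).$$

The $2N$ neurons average to $w$, so their average output is exactly $(1-c)Xw+c\hat h$. By Jensen's inequality and (7), each of them satisfies
$$\mathbb E\|w\pm\tau g_l\|\le\sqrt{\|w\|^2+\tau^2s^2}\le\sqrt{1-(1-\tau^2)s^2}.$$
Since $Lc\sigma/2=\beta\lambda$ and $\lambda\le\rho(\lambda)$, we obtain
$$Lc\,\mathbb E\|\hat h-h\|+\beta\,\mathbb E\|w\pm\tau g_l\|\le\beta\Big(\lambda s+\sqrt{1-(1-\tau^2)s^2}+\epsilon\lambda\Big)\le\bar\rho\,\beta.\tag{9}$$

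**Summing over blocks.** By the Lipschitz property, rounding block $j$ raises the loss by at most $t_jLc\|\hat h-h\|$. The block contributes $t_j$ times the average norm of its neurons to $\Omega$. By (9), its expected total cost is at most $\bar\rho\beta t_j$, which is the amount charged in (5). Step 4 does not increase $F$. Hence $\mathbb EF(\hat\theta)\le p_{\rm sdp}$.

Finally, $F(\hat\theta)\ge p^*$ always holds, and $p_{\rm sdp}\le\bar\rho\,p^*$ because $\mathcal L\ge0$ and $\bar\rho\ge1$. ∎

## B Proof of Theorem 3.1

### B.1 Two known results

A Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{ea}:[q]\to[q']$ for each edge $e$ and each endpoint $a$ of $e$. A labeling $\ell:V\to[q]$ satisfies $e=\{a,b\}$ if $\pi_{ea}(\ell(a))=\pi_{eb}(\ell(b))$.

**Smooth Label Cover** ([9], in the form of [10, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $q,q'$ depending on $(\zeta,\gamma)$, and $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances such that:*

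1. *for each vertex $a$ and labels $i\ne i'$, we have $\pi_{ea}(i)=\pi_{ea}(i')$ for at most a $\gamma$ fraction of the edges $e$ at $a$;*
2. *every fiber $\pi_{ea}^{-1}(j)$ has at most $t$ elements;*
3. *every set of $\mu|V|$ vertices induces at least $\mu^2|E|/2$ edges.*

**Normal approximation** [11, Chapter 3]. *Let $Z_i$ be independent and centered with $\sum_i\mathbb EZ_i^2=1$, and let $g\sim\mathcal N(0,1)$. Every 1-Lipschitz function $\psi$ satisfies $|\mathbb E\psi(\sum_iZ_i)-\mathbb E\psi(g)|\le3\sum_i\mathbb E|Z_i|^3$.*

Suppose that $\xi$ has independent centered entries of variance one, with $\mathbb E|\xi_i|^3\le J$. Taking $\psi=|\cdot|$ and $Z_i=w_i\xi_i/\|w\|$ gives
$$\Big|\,\mathbb E|\xi^Tw|-\sqrt{2/\pi}\,\|w\|\,\Big|\le3J\,\|w\|_\infty\qquad\text{for all }w.\tag{10}$$

### B.2 A hard problem about subspaces

The next lemma is implicit in [9, 10]. We include the decoding argument of [10, Section 3.3] to obtain the form that we need. We write $\mathbb E_a$ for the average over $a\in V$.

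**Lemma B.1.** *For every $\nu\in(0,1)$ there is an integer $q$ such that, given a rational subspace $H\subseteq(\mathbb R^q)^V$, it is NP-hard to distinguish the following cases.*

- *YES: $H$ contains a vector all of whose blocks are standard basis vectors.*
- *NO: every $w\in H$ satisfies $\mathbb E_a\|w_a\|_\infty\le\nu\,(\mathbb E_a\|w_a\|^2)^{1/2}$.*

*Proof.* Choose, in this order,
$$\zeta=2^{-26}\nu^{12},\qquad t=t(\zeta),\qquad M=2^{12}t^2/\nu^4,\qquad\gamma=\nu^4/(64M^2).$$
Given a Smooth Label Cover instance, define $H$ by the equations
$$\sum_{i\in\pi_{ea}^{-1}(j)}w_a(i)=\sum_{i\in\pi_{eb}^{-1}(j)}w_b(i),\qquad e=\{a,b\}\in E,\quad j\in[q'].\tag{11}$$
A labeling that satisfies every edge gives the vector required in the YES case.

Now suppose that some $w\in H$ has $\mathbb E_a\|w_a\|^2=1$ and $\mathbb E_a\|w_a\|_\infty>\nu$. It suffices to find a labeling that satisfies a $\zeta$ fraction of the edges. Let
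$$V_0=\{a:\ \|w_a\|_\infty\ge\nu/4,\ \ \|w_a\|\le4/\nu\}.$$
The vertices that violate the first condition contribute at most $\nu/4$ to $\mathbb E_a\|w_a\|_\infty$. So do those that violate the second, since they satisfy $\|w_a\|_\infty\le\frac\nu4\|w_a\|^2$. The Cauchy–Schwarz inequality then gives $|V_0|\ge\nu^2|V|/4$. Hence $V_0$ induces at least a $\nu^4/32$ fraction of the edges.

For $a\in V_0$, define
$$S_a=\{i:|w_a(i)|\ge\nu/(16t)\},\qquad I_a=\{i:|w_a(i)|\ge\nu/8\}.$$
Then $|S_a|\le M$ and $1\le|I_a|\le2^{10}/\nu^4$. Call an edge inside $V_0$ *good* if $\pi_{ea}$ is injective on $S_a$ at both endpoints $a$. By property 1 and a union bound, at most $\gamma M^2|E|$ edges inside $V_0$ fail to be good. So at least a $\nu^4/64$ fraction of all edges are good.

Let $e=\{a,b\}$ be good. Choose $i$ with $|w_a(i)|\ge\nu/4$, and put $j=\pi_{ea}(i)$. The other labels in this fiber lie outside $S_a$, so the left side of (11) has magnitude at least $3\nu/16$. On the right side, at most one label lies in $S_b$, and the others contribute at most $\nu/16$ in total. Hence $\pi_{eb}^{-1}(j)$ meets $I_b$.

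Label each $a\in V_0$ independently and uniformly from $I_a$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\nu^4/64)(2^{-10}\nu^4)^2=\zeta$. ∎

### B.3 The training instance

Write $\rho=\rho(\lambda)$, and recall that $c\delta=2\lambda$. Define
$$B=\min\Big\{1,\frac{\tau\lambda}{1-\tau^2}\Big\},\qquad A=\sqrt{1-B^2},\qquad\omega=\frac{\lambda+\tau B}{2\lambda}.$$
Since $\tau^2<1/2$, we have $\tau B<\lambda$, so $\omega\in(1/2,1)$. These constants satisfy
$$2\lambda(2\omega-1)\sqrt{2/\pi}=B,\qquad A^2+(2\lambda\omega)^2=\rho^2.\tag{12}$$
The first identity follows from $\tau\sqrt{2/\pi}=1/2$. For the second, the left side is $1-B^2+(\lambda+\tau B)^2$. This equals $1+\lambda^2/(1-\tau^2)$ when $B=\tau\lambda/(1-\tau^2)$, and $(\lambda+\tau)^2$ when $B=1$. We set $s_0=A/\rho$ and $s=2\lambda\omega/\rho$, so that $s_0^2+s^2=1$.

Fix $\epsilon>0$. Choose an integer $J\ge\max\{2,3\lambda/\epsilon\}$ and put $T=J^2$. Then choose $\nu\in(0,1)$ with $6\lambda J^2\nu\le\epsilon$, and put $\Lambda=1/(c\epsilon)$. Let $H$ be an instance from Lemma B.1, with orthogonal projector $\Pi_H$.

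A neuron has the form $u=(u_0,u')$, where $u_0\in\mathbb R$ and $u'=(u^1,\dots,u^T)$ with $u^l\in(\mathbb R^q)^V$. We associate with it the vectors
$$w^l=\sqrt{|V|}\;\Pi_Hu^l\in H,\qquad w_a=(w_a^1,\dots,w_a^T)\in\mathbb R^{qT}.$$
They depend linearly on $u$, and $\mathbb E_a\|w_a\|^2\le\|u'\|^2$.

Let $\Xi$ be the multiset consisting of $J$, $-J$ and $2J^2-2$ zeros. A uniform element of $\Xi$ is symmetric, with variance $1$, mean absolute value $1/J$ and third absolute moment $J$.

The table specifies each sample through the linear form $u\mapsto x^Tu$. It also gives the labels and a vector $v$ used in the analysis. There are $n_1=|V|2^{qT}$ dense samples and $n_2=|V|(2J^2)^{qT}$ sparse samples.

| Samples | $x^Tu$ | Label | Entry of $v$ |
|---|---|---|---|
| Two leading samples | $\pm\Lambda u_0$ | $\phi(\pm\Lambda s_0)$ | $A/(2c\Lambda)$ |
| Dense: $a\in V,\ \xi\in\{\pm1\}^{qT}$ | $\delta\sqrt{\omega/n_1}\;\xi^Tw_a$ | $2\lambda s\sqrt{\omega/n_1}$ | $\sqrt{\omega/n_1}$ |
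| Sparse: $a\in V,\ \xi\in\Xi^{qT}$ | $\delta\sqrt{(1-\omega)/n_2}\;\xi^Tw_a$ | $0$ | $-\sqrt{(1-\omega)/n_2}$ |

Since $q$ and $J$ are constants, the instance has polynomial size. The sum of $(x^Tu)^2$ over the dense and sparse samples is $\delta^2\,\mathbb E_a\|w_a\|^2\le\delta^2\|u\|^2$. The two leading rows form a matrix of rank one. Therefore $\sigma_2(X)\le\delta$.

### B.4 The YES case

Let $z\in H$ have as its block $z_a$ the standard basis vector of index $\ell(a)$. For each $l\in[T]$ and each sign, take the neuron with
$$u_0=s_0,\qquad u^l=\pm s\,z/\sqrt{|V|},\qquad u^{l'}=0\quad(l'\ne l).$$
It has unit norm, and $\xi^Tw_a=\pm s\,\xi_{\ell(a),l}$. Give each of these $2T$ neurons the output weight $1/(2T)$, so that $\Omega(\theta)=1$.

The network fits the two leading samples. Since $(\phi(t)+\phi(-t))/2=c|t|$, it also fits every dense sample. On a sparse sample its output is
$$2\lambda s\sqrt{\frac{1-\omega}{n_2}}\cdot\frac1T\sum_{l=1}^T|\xi_{\ell(a),l}| .$$
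For uniform $\xi$, the last average has mean $1/J$ and variance at most $1/T=1/J^2$. The squared norm of the residual is therefore at most $8\lambda^2/J^2$. Thus
$$p^*\le1+3\lambda/J\le1+\epsilon.\tag{13}$$

### B.5 The NO case

The three groups of samples are each symmetric under $x\mapsto-x$, and $v$ is constant on each group. The linear part of $\phi$ therefore cancels, and
$$v^T\phi(Xu)=A|u_0|+2\lambda\,\mathbb E_a\Big[\omega\,\mathbb E_{\xi\in\{\pm1\}^{qT}}|\xi^Tw_a|-(1-\omega)\,\mathbb E_{\xi\in\Xi^{qT}}|\xi^Tw_a|\Big].$$
We apply (10) to both expectations over $\xi$ and use the first identity in (12). This gives
$$|v^T\phi(Xu)|\le A|u_0|+B\,\mathbb E_a\|w_a\|+6\lambda J\,\mathbb E_a\|w_a\|_\infty .$$
Here $\mathbb E_a\|w_a\|\le\|u'\|$. The NO condition, applied to each $w^l$, yields
$$\mathbb E_a\|w_a\|_\infty\le\sum_{l=1}^T\mathbb E_a\|w_a^l\|_\infty\le\nu\sum_{l=1}^T\|u^l\|\le\nu J\|u'\| .$$
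Since $A^2+B^2=1$ and $6\lambda J^2\nu\le\epsilon$, we conclude that
$$|v^T\phi(Xu)|\le(1+\epsilon)\|u\|\qquad\text{for all }u.$$

From the table and (12),
$$\|v\|^2=1+\frac{A^2}{2c^2\Lambda^2}\le(1+\epsilon)^2,\qquad v^Ty=As_0+2\lambda\omega s=\rho .$$
Hence every network, of any width, satisfies
$$\rho=v^T\big(y-f_\theta(X)\big)+\sum_j\alpha_j\,v^T\phi(Xu_j)\le(1+\epsilon)F(\theta).$$
Therefore
$$p^*\ge\rho/(1+\epsilon).\tag{14}$$

### B.6 Rational data

Carry out the construction with a parameter $\delta'<\delta$. Since $\rho(\cdot)$ is continuous, we can take $\delta'$ close enough to $\delta$, and $\epsilon$ small enough, that the ratio of (14) to (13) exceeds $\rho'$.

The matrix $X$ consists of three rational blocks, each multiplied by a scalar, and $y$ takes at most four values. Both have norm bounded by a constant. For any constant $\epsilon'>0$, approximating these scalars to a constant relative accuracy gives rational $X',y'$ with $\|X'-X\|\le\epsilon'$ and $\|y'-y\|\le\epsilon'$, in polynomial time.

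This changes the objective of any network $\theta$ by at most
$$\epsilon'\big(R\,\Omega(\theta)+1\big)\le\epsilon'\big(RF(\theta)+1\big).$$
For small enough $\epsilon'$, we have $\sigma_2(X')\le\delta'+\epsilon'\le\delta$, and the gap between the two cases still exceeds $\rho'$. ∎

## C Proof of Proposition 4.1

**(a)** Let $t=\delta/\sqrt2\ge\sqrt2$. Take the Euclidean loss, $\beta=1$, and
$$X=\begin{bmatrix}t&t&1\\t&-t&1\\-2&0&t\\2t&0&0\end{bmatrix},\qquad y=\begin{bmatrix}t\\t\\0\\0\end{bmatrix}.$$
The columns are orthogonal, with squared norms $6t^2+4>2t^2\ge t^2+2$. Thus $\sigma_2=\delta$, and $\hat X_1$ retains only the first column. Its patterns are $D_1=\operatorname{diag}(1,1,0,1)$ and $D_2=\operatorname{diag}(0,0,1,0)$. The argument is unchanged if the pattern $I$ of the zero vector is included as well.

The vector $w_1=(0,0,t)^T$ satisfies $\hat X_1w_1=0$ and $D_1Xw_1=y$. With all other variables zero, it is feasible for (6) and has value $t$. To see that it is optimal, let $v=\frac12(1,1,0,-1)^T$. Then $\|v\|\le1$, and $\|X^TDv\|\le1$ for every pattern $D$. Any feasible point with output $z$ thus has value at least $v^T(y-z)+v^Tz=t$.

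As a ReLU neuron, $w_1$ outputs $(t,t,t^2,0)^T$, so its objective in (1) is $t^2+t$. On the other hand, the two neurons $(0,\pm1,0)^T$ with unit output weights fit $y$, so $p^*\le2$. Also $p^*>0$, since $y\ne0$. The ratio is at least $t^2/2=\delta^2/4$.

**(b)** Given a network $\theta$, let $\theta'$ be obtained by replacing each $u_j$ with $\Pi u_j$. By the Lipschitz properties and the Cauchy–Schwarz inequality,
$$F(\theta')\le\mathcal L(f_\theta(X),y)+\beta\sum_j|\alpha_j|\big(\|\Pi u_j\|+R\delta\|(I-\Pi)u_j\|\big)\le\sqrt{1+R^2\delta^2}\;F(\theta).$$
The objectives for $X$ and $\hat X_k$ agree on networks whose neurons lie in the range of $\Pi$. In an optimal network for $\hat X_k$, every neuron with nonzero output weight lies in this range, since otherwise projecting it would lower $\Omega$ without changing the output. This proves the bound.

For sharpness, take $\beta=1$, the loss $|z_1-1|$, any $t\in(0,\delta)$, and
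$$X=\begin{bmatrix}1&t\\ \Lambda&-t/\Lambda\end{bmatrix}.$$
The columns are orthogonal. For large $\Lambda$, we have $\sigma_2\le\delta$, and $\Pi$ projects onto the first coordinate. A ReLU network with neurons in this direction has $|z_1|\le\Omega(\theta)$, so its objective is at least $1$. A single neuron in the direction $(1,t)$ gives $p^*\le1/\sqrt{1+t^2}$. Now let $t\to\delta$. ∎

## D Proof of Corollary 5.1

Choose a finite set $\mathcal G$ of unit vectors in $\mathbb R^C$ whose convex hull contains the ball of radius $1/(1+\epsilon)$. Its size depends only on $C$ and $\epsilon$. Every output weight $\alpha$ is a nonnegative combination of elements of $\mathcal G$ with total coefficient at most $(1+\epsilon)\|\alpha\|$. Restricting the output weights to these directions therefore raises the optimal value by a factor of at most $1+\epsilon$.

In (5), use one block for each region and each $\chi\in\mathcal G$, with output $((1-c)Xw+ch)\chi^T$. Since $\|(\hat h-h)\chi^T\|_F=\|\hat h-h\|$, the proof in Appendix A applies unchanged and gives the ratio $(1+\epsilon)^2\rho(\lambda)$.

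For hardness, append $C-1$ zero columns to the labels in Theorem 3.1 and use the Frobenius loss. Setting the corresponding output weights to zero increases neither the loss nor $\Omega$. The optimal value is therefore that of the scalar instance. ∎
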